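# ON THE SPARSITY OF INTEGER SOLUTIONS TO PLUPERFECT GRAPH SYSTEMS

Claude

*Autonomous unpublished manuscript*

Let $A$ be a nonnegative integer matrix with $m$ rows such that $\min\{\sum_j x_j \mid Ax\ge b,\ x\ge 0\}$ is an integer for every integer vector $b$. Chandrasekaran and Tamir showed that the lexicomaximal optimal solutions are integer extreme points, and so have at most $m$ positive components. We ask what can be guaranteed when a sparser optimal solution exists. If some optimal solution has $s\ge1$ positive components, then some integer optimal solution has at most $2s+1-\lceil 2\sqrt s\,\rceil$, and for every $s$ there is a perfect graph that requires exactly this number. With equality constraints, chordal graphs require $2s-O(\sqrt s)$ for infinitely many $s$. Lexicomaximal solutions admit no bound in terms of $s$: for every $\varepsilon>0$ there are arbitrarily large covering programs with $s$ bounded in which every ordering of the variables gives at least $(1-\varepsilon)m$ positive components.

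*Perfect graphs, sparse integer solutions, lexicographic optima, integer Carathéodory bounds*

---

Call an $(m\times n)$ nonnegative integer matrix $A$ without zero rows *pluperfect* if

$$f(b)=\min\Big\{\sum_{j=1}^n x_j \;\Big|\; Ax\ge b,\ x\ge 0\Big\}\tag{1}$$

is an integer for every integer vector $b$. By the pluperfect graph theorem [7], the program (1) then has an integer optimal solution. Given an ordering of the variables, the *lexicomaximal* optimal solution is found by maximizing the first variable over the optimal solutions, then the second, and so on. Chandrasekaran and Tamir proved the following.

**Theorem 1** [4]. *If $A$ is pluperfect and $b$ is integer, then for every ordering of the variables the lexicomaximal optimal solution of (1) is an integer extreme point of the feasible set.*

Thus the linear programming bound of $m$ positive components holds for integer solutions too. Cook, Fonlupt and Schrijver [5] also obtained this bound for perfect graphs. For a general Hilbert basis of a pointed cone of dimension $m\ge2$, they showed that $2m-1$ terms suffice, and Sebő [11] improved this to $2m-2$. Bruns et al. [2] showed that $\lfloor 7m/6\rfloor$ terms may be necessary.

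These bounds depend only on the dimension. For a particular integer $b$ with $f(b)>0$, let $s(b)$ be the least number of positive components in an optimal solution of (1), and let $t(b)$ be the least number in an integer optimal solution. Theorem 1 might suggest that $t(b)=s(b)$. We show that the worst case is given instead by

$$\sigma(s)=2s+1-\lceil 2\sqrt s\,\rceil=s+\lfloor(\sqrt s-1)^2\rfloor ,$$

whose first values are $1,2,3,5,6,8,9,11,13$. The rounding-down argument of [5] gives $t(b)\le 2s(b)-1$. Its factor 2, which Theorem 1 removes from the bound in terms of $m$, therefore cannot be reduced in the bound in terms of $s(b)$. We know of no earlier lower bound of this kind for perfect graphs. We then show that the solutions supplied by Theorem 1 can be much denser still, however the ordering is chosen.

It is convenient to describe the examples by stable sets. The *matrix of a graph* $H$ has a row for each node and a column for each maximal stable set, so it is the node clique matrix of the complement of $H$. We call $b_v$ the *demand* of node $v$, and write $b(K)=\sum_{v\in K}b_v$ and $|x|=\sum_j x_j$.

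We use the following standard facts [7,10].

- If $H$ is perfect, its matrix is pluperfect, and for $b\ge0$ the value $f(b)$ is the largest $b(K)$ over the cliques $K$ of $H$.
- Bipartite graphs and their line graphs are perfect.
- Perfection is preserved by complementation, disjoint union, join, replacement of a node by a clique, and addition of a *simplicial* node, that is, a node whose neighbours form a clique.

The *partition program* of a perfect graph $H$, for integer $b\ge 0$, has a column for every nonempty stable set and the constraints $Ax=b$ in place of $Ax\ge b$. Deleting surplus nodes from the sets of an integer optimal cover shows that it also has value $f(b)$ and an integer optimal solution.

A stable set meets a clique at most once. Hence, in either program, every optimal $x$ and every clique $K$ satisfy

$$\sum_{S:\,S\cap K=\emptyset}x_S\le f(b)-b(K).\tag{2}$$

**Example.** Take a clique $u_1,\dots,u_4$ with demands 1 and an isolated node with demand 6. For each pair $T\subset\{1,2,3,4\}$ add a node $r_T$ with demand 3, adjacent to the two nodes $u_c$ with $c\in T$. This graph is perfect, and $f(b)=6$. Each $u_c$ lies in one maximal stable set, and weight $3/2$ on these four sets is optimal. An optimal solution with at most four positive components must use these sets. By (2) with $K=\{r_T\}$, any two of its weights sum to at most 3, so all equal $3/2$. Thus $s(b)=4$ and $t(b)\ge5$.

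The upper bound rests on rounding up several variables at once. Rounding up a single variable is the device used in [4,9].

**Lemma 2.** *Let $A$ be pluperfect, let $b$ be integer, and let $x$ be optimal for (1). Suppose that $\sum_{j\in I}(\lceil x_j\rceil-x_j)<1$. Put $y_j=\lceil x_j\rceil$ for $j\in I$ and $y_j=\lfloor x_j\rfloor$ otherwise. Then there is an integer optimal solution $x^*\ge y$. The same holds for the partition program of a perfect graph.*

**Proof.** Let $x'_j=0$ for $j\in I$ and $x'_j=x_j-y_j$ otherwise. Since $y+x'\ge x$, the vector $x'$ is feasible for the right-hand side $b-Ay$. Hence
$$f(b-Ay)\le |x'|<f(b)-|y|+1 .$$
Both ends are integers, so $f(b-Ay)\le f(b)-|y|$. Add to $y$ an integer optimal solution for $b-Ay$.

In the partition program, $A$ is a 0–1 matrix and $Ax=b$. Thus $(Ay)_v<b_v+1$ for all $v$. It follows that $b-Ay\ge0$, and the same argument applies. ∎

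**Theorem 3.**

1. *If $A$ is pluperfect, $b$ is integer and $f(b)>0$, then $t(b)\le\sigma(s(b))$. The same bound holds for the partition program of a perfect graph.*
2. *For every $s\ge1$ there are a perfect graph and integer demands $b$ for which the program (1) has $s(b)=s$ and $t(b)=\sigma(s)$.*

**Proof of part 1.** Let $x$ be optimal with $s=s(b)$ positive components, of which $k$ are fractional. We may assume $k\ge1$. Since $|x|$ is an integer, $d=\sum_j(\lceil x_j\rceil-x_j)$ is a positive integer.

Let $I$ index the $\lceil k/d\rceil-1$ fractional components with the smallest values of $\lceil x_j\rceil-x_j$. These values sum to at most $|I|\,d/k<1$, so Lemma 2 applies. The vector $y$ has at most $s$ positive components, and $x^*-y$ is a nonnegative integer vector with sum $k-d-|I|$. The integer $d+\lceil k/d\rceil$ is at least $2\sqrt k$. Therefore
$$t(b)\le s+k+1-d-\lceil k/d\rceil\le s+\lfloor(\sqrt k-1)^2\rfloor\le\sigma(s).$$

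**Proof of part 2.** A single node settles $s=1$, so let $s\ge2$. We construct a graph with a fractional optimum whose weights are a little below 2, while an integer optimum can give weight greater than 1 to only a few sets.

*The weights.* Put $g=\lceil2\sqrt s\,\rceil$, $d=\lfloor g/2\rfloor$ and $h=\lceil g/2\rceil$. Then $h\ge2$, $d\le h\le d+1$, and
$$d(h-1)=\lfloor (g-1)^2/4\rfloor<s\le\lfloor g^2/4\rfloor=dh .$$
We can therefore split $C=\{1,\dots,s\}$ into intervals $P_1,\dots,P_d$, each of size $h-1$ or $h$. For $c\in P_i$ put
$$\xi_c=1/|P_i|,\qquad w_c=2-\xi_c .$$
Then $\xi(P_i)=1$, $1\le w_c\le 2-1/h$, and $w(C)=2s-d$.

Let $Q_1,\dots,Q_{d+1}$ be the residue classes of $C$ modulo $d+1$. Each meets each $P_i$ at most once. We claim that $\xi(Q_l)\le1$. If $s=dh$, then every $\xi_c$ equals $1/h$ and $|Q_l|\le d\le h$. Otherwise $s\le dh-1\le(d+1)(h-1)$, so $|Q_l|\le h-1$, while $\xi_c\le1/(h-1)$.

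*The graph.* Each node $v$ of $H$ has a label $L(v)\subseteq C$ and the demand $b_v=\lfloor w(L(v))\rfloor$. For $l=1,\dots,d+1$ let $W_l$ consist of the following nodes.

| Node | Range | Label |
|---|---|---|
| $q_l$ | one node | $Q_l$ |
| $u_c$ | $c\in Q_l$ | $\{c\}$ |
| $p_{li}$ | $1\le i\le d$ | $P_i$ |
| $v_c$ | $c\in Q_l$ | $P_i\setminus\{c\}$, where $c\in P_i$ |

Two nodes of the same $W_l$ are adjacent exactly when their labels are disjoint. Put $X_l=\{q_l\}\cup\{u_c\mid c\in Q_l\}$, and join every node of $X_l$ to every node of $X_{l'}$ for $l\ne l'$. Finally, for each $T\subseteq C$ of size 1 or $h$, add a node $r_T$ with label $C\setminus T$, adjacent only to the nodes $u_c$ with $c\in T$.

*The graph is perfect.* The nodes $u_c$, $c\in C$, form a clique. Hence the nodes $r_T$ are simplicial and may be discarded.

Let $W_l^+$ be the graph on $W_l$ with one more node $z$, adjacent exactly to $X_l$. Consider the complement of $W_l^+$, and let $c\in Q_l\cap P_i$. In this complement, $u_c$ has just the two neighbours $q_l$ and $p_{li}$, which are adjacent. The neighbours of $v_c$ are among $z$ and $p_{li}$, which are also adjacent. Deleting all these simplicial nodes $u_c,v_c$ leaves a bipartite graph with sides $\{q_l,z\}$ and $\{p_{l1},\dots,p_{ld}\}$. So $W_l^+$ is perfect.

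Now let $H'$ be an induced subgraph on a subset of $\bigcup_l W_l$, with clique number $\omega$. Let $a_l$ be the clique number of $H'\cap X_l$. Then $\sum_l a_l\le\omega$.

Add to $H'\cap W_l$ a clique of $\omega-a_l$ copies of $z$. The resulting graph is perfect and has clique number at most $\omega$, so it has an $\omega$-colouring. In that colouring, $H'\cap X_l$ receives at most $a_l$ colours. Permute the colours for each $l$ so that different sets $X_l$ share no colour. Together these colourings give an $\omega$-colouring of $H'$. Hence $H$ is perfect.

*A sparse optimum.* Adjacent nodes have disjoint labels, so $M_c=\{v\mid c\in L(v)\}$ is stable for each $c\in C$. Extend $M_c$ to a maximal stable set and give it weight $w_c$. This is a feasible solution of value $2s-d$.

If $\xi(L(v))\le1$, then $b_v\ge2|L(v)|-1$. Consequently, a clique of $a$ nodes whose labels partition $C$, each label having $\xi$-value at most 1, has demand at least $2s-a$. The clique $\{p_{l1},\dots,p_{ld}\}$ now shows that $f(b)=2s-d$. In particular $s(b)\le s$.

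*The integer optima.* Let $x$ be an integer optimal solution, and call a stable set $S$ *heavy* if $x_S\ge2$. By (2), a heavy set meets every clique of demand at least $f(b)-1$. By the preceding paragraph, these include the cliques
$$\{q_1,\dots,q_{d+1}\},\qquad \{p_{l1},\dots,p_{ld}\},\qquad \{u_c,v_c\}\cup\{p_{lj}\mid j\ne i\}\quad(c\in Q_l\cap P_i).$$

Let $S$ be heavy. The first clique gives $q_l\in S$ for some $l$. The second gives $p_{li}\in S$ for some $i$. These two nodes are nonadjacent, so $Q_l\cap P_i=\{c\}$ for some $c$. In the third clique, $v_c$ is adjacent to $q_l$, and each $p_{lj}$ with $j\ne i$ is adjacent to $p_{li}$. Therefore $u_c\in S$. So every heavy set contains one of the nodes $u_c$.

A stable set containing $u_c$ with $c\in T$ misses $r_T$. By (2), all such sets together have weight at most
$$f(b)-b_{r_T}=\lceil w(T)\rceil .$$
For $|T|=1$ this is at most 2. Thus every heavy set has weight exactly 2, and different heavy sets contain different nodes $u_c$. For $|T|=h$ the bound is at most $2h-1$, so there are at most $h-1$ heavy sets. All other positive components equal 1, and hence
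$$t(b)\ge f(b)-(h-1)=2s+1-(d+h)=\sigma(s).$$
Since $\sigma$ is strictly increasing, part 1 forces $s(b)=s$ and $t(b)=\sigma(s)$. ∎

These graphs have many more than $s$ nodes. A ratio close to 2 also occurs when $s(b)$ is proportional to $m$.

**Corollary 4.** *For every $\varepsilon>0$ there are $\delta>0$ and arbitrarily large perfect graphs, with integer demands, such that $s(b)\ge\delta m$ and $t(b)\ge(2-\varepsilon)s(b)$.*

**Proof.** Fix $s$ with $\sigma(s)\ge(2-\varepsilon)s$, and take the join of any number of copies of the graph in Theorem 3. Every stable set lies in one copy, so the program separates. Each of $m$, $s(b)$ and $t(b)$ is multiplied by the number of copies. ∎

The sparse solution in Theorem 3 covers some nodes beyond their demands. The next result shows that the factor 2 persists when this is forbidden. Recall that a graph is *chordal* if it can be built by successively adding simplicial nodes.

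**Theorem 5.** *Let $h\ge1$ be an integer and $s=5h^2$. There is a chordal graph with integer demands whose partition program has an optimal solution with at most $s$ positive components, while every integer optimal solution has at least $2s-2\sqrt{5s}+5$.*

**Proof.** Put $d=5h-3$. Let $C$ consist of $h(d+1)$ large elements of weight $2-1/h$ and $2h$ small elements of weight $1/h$. Then $|C|=s$. We use three kinds of subsets of $C$:

- a *pair* has one large and one small element, and weight 2;
- a *large block* has $h$ large elements, and weight $2h-1$;
- a *small block* has $h$ small elements, and weight 1.

A partition of $C$ is *admissible* if all its parts are of these kinds. It is *standard* if it has $h$ pairs, $d$ large blocks and one small block. The total weight is $F=2h+d(2h-1)+1$.

Start with a root clique whose nodes are labelled by the parts of a standard partition. Given a constructed clique $K$ and an admissible partition $\pi$, form a child clique. It consists of the nodes of $K$ whose labels are parts of $\pi$, together with a new node for each other part of $\pi$. Do this for all $\pi$, and continue to depth $2h+1$. Each node is simplicial when added, so the resulting graph is chordal. The demand of a node is the weight of its label.

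For each $c\in C$, give the weight of $c$ to the stable set of all nodes whose labels contain $c$. This meets every demand exactly and has value $F$. It is optimal because each constructed clique has demand $F$.

Let $x$ be an integer optimal solution. By (2), each set $S$ with $x_S>0$ contains exactly one node of each constructed clique. We say that $S$ *chooses* the corresponding part. On passing to a child, $S$ keeps its part if that part survives, and otherwise chooses one of the new parts.

Again call $S$ heavy if $x_S\ge 2$. Since $Ax=b$, a heavy set never chooses a small block. A pair is chosen by at most one heavy set, which then has weight exactly 2.

To *open* a large block of a standard partition is to replace it and the small block by $h$ pairs. To *close* $h$ pairs is to replace them by a large block and a small block. Every heavy set chooses a pair, either at the root or after its block is opened. So all heavy sets have weight 2.

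Suppose that there are $h$ heavy sets $S_1,\dots,S_h$. If one of them chooses a large block of the current standard partition, open that block. Of the $2h$ pairs now present, close $h$ that none of $S_1,\dots,S_h$ chooses. The partition is standard again, and more of these sets choose pairs than before.

After at most $2h$ steps from the root, all of them choose pairs. Close these $h$ pairs. All $h$ sets must then choose the new large block. Its demand is $2h-1$ and their total weight is $2h$, a contradiction.

Thus $x$ has at least $F-(h-1)=10h^2-10h+5$ positive components. ∎

We now return to the solutions of Theorem 1. The algorithm in [4] computes one of them, using one iteration for each positive component, and it leaves freedom in the ordering. One may hope that a good ordering gives a nearly sparsest solution.

For doubly stochastic matrices, the corresponding procedures are the variants of Birkhoff's algorithm. Dufossé et al. [6], supporting a claim of Brualdi [1], showed that all of them can miss the sparsest decompositions. For path decompositions of flows on $m$ arcs, Cáceres et al. [3] showed that one particular rule, the greedy one, can lose a factor $\Omega(m/\log m)$. For perfect graphs we obtain a factor $\Omega(m)$ in (1), and $\Omega(m/\log m)$ in the partition program, for all orderings at once. The sparse solution in part 2 below uses the familiar binary expansion of the demands, as in [3].

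**Theorem 6.**

1. *For all integers $q\ge2$ and $k\ge1$ there is a perfect graph with $m=kq^2+1$ nodes and integer demands such that (1) has an integer optimal extreme point with $q^2$ positive components, while every lexicomaximal optimal solution has at least $(1-1/q)^2m$.*
2. *For infinitely many $m$ there is a perfect graph with $m$ nodes and integer demands whose partition program has an integer optimal solution with at most $6\log_2m$ positive components, while every lexicomaximal optimal solution has more than $m/4$.*

**Proof of part 1.** Let $G$ be the disjoint union of $k$ cliques of size $q$. Its maximal stable sets are the transversals of these cliques. Their incidence vectors have a convex hull of dimension $k(q-1)$. Choose a rational point in its relative interior that is outside the affine hull of any $k(q-1)$ transversals. Write this point as $\beta/R$, with $\beta$ a positive integer vector and $R$ a positive integer.

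Each of the $k$ cliques has $\beta$-demand $R$. A cover of $\beta$ with total weight $R$ therefore meets every demand exactly, and so uses more than $k(q-1)$ transversals.

Let $H$ be the join of $q$ copies of $G$, each with demands $\beta$, together with an isolated node $p$ of demand $q^2R$. Then $H$ is perfect and $f(b)=q^2R$. Each column consists of $p$ and a transversal of one copy.

Split each copy into $q$ disjoint transversals, and give each transversal the largest demand of its nodes as weight. Increase one of these $q^2$ weights until the total is $q^2R$. Each of the other weights is determined by a tight row, and the remaining one is determined by row $p$. So this is an integer optimal extreme point.

Now fix an ordering, and suppose that its first column $S$ belongs to the first copy. In the lexicomaximal solution, the columns of each other copy have total weight exactly $R$. Otherwise we could replace them by a cover of weight $R$ and add the saving to $x_S$. Hence there are at least $(q-1)(k(q-1)+1)\ge(1-1/q)^2m$ positive components.

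**Proof of part 2.** Let $\ell=6\cdot2^j$ with $j\ge0$, and let $R=3\ell$. Let $B$ be the bipartite graph formed by three internally disjoint paths of length $2\ell$ with the same ends. On each path, edge $2i-1$ has demand $\ell+i-1$ and edge $2i$ has demand $2\ell-i$, for $i=1,\dots,\ell$. All demands are at least $\ell$.

The *load* of a vertex of $B$ is the total demand of its edges. One side of $B$ has $R$ vertices of load $R-1$, and the other has $R-1$ vertices of load $R$. Thus every matching misses a vertex of load $R-1$.

Let $H$ be the join of two copies of the line graph of $B$, together with an isolated node $p$ of demand $2R+\ell-1$. Then $H$ is perfect, $m=12\ell+1$, and $f(b)=2R+\ell-1$. By (2), every set used in an optimal solution consists of $p$ and a matching, possibly empty, of one copy.

For the sparse solution, write each edge demand as $2^ja_e+r_e$, with integers $a_e\ge 0$ and $0\le r_e<2^j$. The loads of $a$ are at most $R/2^j=18$, so by König's theorem $a$ is a sum of at most 18 matchings. Since $B$ has maximum degree 3, each binary digit of $r$ needs at most three matchings. The two copies therefore use at most $36+6j$ matchings, of total weight at most $2R+6(2^j-1)<f(b)$. Add $p$ to each, and put the remaining weight on $\{p\}$. This is an integer optimal solution with at most $37+6j\le6\log_2m$ positive components.

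Now fix an ordering. Let $S=\{p\}\cup N$ be its first set containing $p$, with $N$ in the first copy, say. The lexicomaximal solution maximizes $x_S$. Let $D\in\{R-1,R\}$ be the largest load of a vertex missed by $N$.

In any optimal solution, the sets covering that vertex have total weight $D$, and the sets meeting the second copy have some total weight $\lambda\ge R$. These two families are disjoint and do not contain $S$. Hence
$$x_S\le f(b)-D-\lambda\le\alpha,\qquad\text{where }\ \alpha=f(b)-D-R\in\{\ell-1,\ell\}.$$

The value $\alpha$ is attained. Subtracting $\alpha$ from the demands on $N$ leaves them nonnegative and makes the largest load in the first copy equal to $D$. The two copies can then be partitioned into matchings of total weights $D$ and $R$, and we add $p$ to each matching.

The lexicomaximal solution therefore has $x_S=\alpha$ and $\lambda=R$. Each matching used in the second copy misses a vertex of load $R-1$, and so has weight at most 1. Counting $S$, there are at least $R+1>m/4$ positive components. ∎

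Two questions remain open. The solution constructed in part 1 of Theorem 3 need not be extreme, and we do not know whether there is always an integer optimal extreme point whose number of positive components is bounded by a function of $s(b)$. For the partition program, Theorems 3 and 5 do not determine the coefficient of $\sqrt s$.

Finally, Theorem 3 separates the two classes of matrices treated in [4]. Suppose that $A$ is balanced, that is, a 0–1 matrix with no square submatrix of odd order having exactly two ones in each row and column. Strengthening results of [8], Theorem 5 of [4] shows that lexicomaximal optimal solutions remain integer extreme points when integer upper bounds are imposed on the variables. Impose the bound 0 outside the support of a sparsest optimal solution, and the inactive bound $f(b)+1$ on that support. The result is an integer optimal extreme point of (1) with $s(b)$ positive components. Thus $t(b)=s(b)$ for balanced matrices, whereas for perfect graphs the supremum of $t(b)/s(b)$ is 2.
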